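\documentclass[12pt]{article}

\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{}{;}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\G}{\mathbf{G}}
\DeclareMathOperator{\sgn}{sgn}

\title{With Sign-Symmetric Errors, Fisher's Two-Sided Randomization Test Is Unbiased on Average over Levels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
The two-sided sign test is unbiased with independent heterogeneous data. We ask what remains of this property for Fisher's sign-change test, which also uses the magnitudes of the data. For $q$ independent observations with densities symmetric about a common center, the test of size $K/2^{q-1}<1$ is unbiased over all such densities if and only if $K\le 2$. With heteroskedastic normal data and $q\ge7$, the 5\% test can have power arbitrarily close to $1/32$. Our main result is that averaging over levels removes the bias. For sign-symmetric errors and shifts of one sign, power integrated over the levels in $[0,\alpha]$ is nondecreasing in the magnitude of each shift. The proof orders the sign patterns partially and deletes relations one at a time. In particular, with random tie-breaking, the 5\% Monte Carlo test with 19 draws is unbiased, whereas we show that the one with 39 or 999 draws is not. We also prove that the test rejects at least at the nominal rate, on average over levels, for centered normal data with nonnegative partial correlations, although it can under-reject at a given level.
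\end{abstract}

\section{Introduction}

The randomization test of \citet{fisher1935} compares the sum of a sample with the sums obtained by changing the signs of its terms. It is exact for independent symmetric observations, however different their distributions. This makes it the basis of the approximate randomization tests of \citet{crs2017}, in which each observation is an estimate from one cluster. There are often few clusters, their variances may differ greatly, and the alternative is usually two-sided. One would therefore like to know whether the two-sided test has even the weakest of power properties: is it more likely to reject a false null hypothesis than a true one?

\citet{cai2021} answers this question for the sign test, which discards the magnitudes of the observations. He shows that the two-sided sign test is unbiased with independent heterogeneous data. He also shows that it over-rejects, at levels below $1/4$, for normal data with positive equicorrelation or with one positively correlated pair. We ask whether these two properties survive when the magnitudes are put back. Both fail at a fixed level, and both hold exactly, at every sample size, after averaging over levels.

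Specifically, let $\pi(\alpha)$ be the rejection probability of the two-sided test of level $\alpha$. Our main result assumes only that the errors are invariant in distribution under sign changes and that the shifts share a sign. It states that
\begin{equation}\label{eq:main}
\int_0^\alpha \big(\pi(v)-v\big)\,dv\;\ge\;0\qquad\text{for all }\alpha\in[0,1],
\end{equation}
and that the left side is nondecreasing in the magnitude of each shift. Equivalently, any test whose probability of rejection is a continuous, convex, nonincreasing function of the $p$-value is unbiased and has monotone power. An example is the Monte Carlo test that rejects when the observed statistic beats all of its simulated competitors.

The averaging cannot be dropped. With $q$ independent observations that have symmetric densities, the usual test can be biased at each of its nontrivial sizes except the two smallest. With normal data its power can be arbitrarily close to half its size. A rejection rule that is strictly concave on some interval is biased for some sample size. Exact unbiasedness is nevertheless cheap in large samples: we use the main result to build unbiased randomized tests whose local power, for i.i.d.\ symmetric errors with finite variance, is arbitrarily close to that of the $t$-test. Finally, we show that \eqref{eq:main} holds under the null hypothesis in two models of positive dependence. These are normal data with nonnegative partial correlations, and symmetric cluster effects with symmetric unimodal errors.

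Earlier work on the unbiasedness of such tests is mostly one-sided. There it follows from monotonicity of the $p$-value in the data; see Lemma 5.9.1 of \citet{lr2005} and, for the corresponding monotonicity in experiments, \citet{cdlm2023}. That argument gives only $\pi(\alpha)\ge\alpha/2$ for two-sided tests. \citet{sugiura1965} and \citet{amrhein1995} found biased two-sided Wilcoxon tests, and \citet{jk2012} discuss the problem for other rank tests. We know of no earlier two-sided guarantee beyond $\alpha/2$ for Fisher's test under general symmetric errors. Monte Carlo tests go back to \citet{dwass1957} and \citet{barnard1963}. \citet{clsk2026} show that their power need not increase with the number of draws, because the rejection threshold is discrete. The comparison made here holds the size fixed.

Our methods have relatives in work on validity. Convex-order comparisons of $p$-values with the uniform distribution, in the direction opposite to \eqref{eq:main}, are used to bound size by \citet{meng1994} and \citet{br2026}. \citet{bcrt2021} and \citet{sdt2026} bound error rates up to a factor of two by counting wins in a tournament. We also count pairwise comparisons. The point here is that under the alternative the comparisons remain transitive, and this yields an inequality that loses no constant.

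Section 2 defines the tests, Section 3 states the results, and Section 4 concludes. The appendix contains the proofs.

\section{Set up and Notation}

We observe $Y=\mu+e\in\mathbb R^q$, where the hypothesized center has already been subtracted. The null hypothesis is $\mu=0$. Under the alternative, the entries of $\mu$ are all nonnegative or all nonpositive. The leading case is a common shift, for which $\mu$ is a multiple of $\iota=(1,\dots,1)'$. Inequalities between vectors, products of vectors and $|Y|$ are understood entry by entry.

\subsubsection*{The Sign-Change Test}

Let $\G=\{-1,1\}^q$ and $S(y)=\sum_i y_i$. Let $P_g$ denote probability over a uniform $g\in\G$, and let $U$ be uniform on $[0,1]$ and independent of $Y$. The one- and two-sided $p$-values are
\begin{equation}\label{eq:p}
p^+=P_g\{S(gY)>S(Y)\}+U\,P_g\{S(gY)=S(Y)\},\qquad p=2\min\{p^+,1-p^+\}.
\end{equation}
The law of $S(gY)$ is symmetric. Hence, given $Y$, $p$ has the same law as the expression for $p^+$ with $|S|$ in place of $S$. Rejecting when $p\le\alpha$ is therefore the usual randomization test based on $|S|$, and we write $\pi(\alpha)=P(p\le\alpha)$. Studentizing the statistic gives the same test \citep[Lemma 3.2]{ccks2023}.

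If $Y$ has a density, then $|S(gY)|$ almost surely takes $2^{q-1}$ distinct values. At $\alpha=K/2^{q-1}$, the test rejects when $|S(Y)|$ is among the $K$ largest of them, and $U$ plays no role. The non-randomized test of nominal level $\alpha_0$ is the case $K=\lfloor 2^{q-1}\alpha_0\rfloor$.

\subsubsection*{Rejection Rules and Other Statistics}

A \emph{rule} is a nonincreasing function $f:[0,1]\to[0,1]$. The associated test rejects with probability $f(p)$. The fixed-level test has $f(v)=I\{v\le\alpha\}$.

The Monte Carlo test draws $g_1,\dots,g_B$ independently and uniformly from $\G$. It rejects if $|S(Y)|$ is among the $r$ largest of $|S(Y)|,|S(g_1Y)|,\dots,|S(g_BY)|$, where $1\le r\le B$ and ties are broken at random. Conditioning on $Y$ and on the tie-breaker of the observed statistic shows that its rule is
\begin{equation}\label{eq:mc}
f_{B,r}(v)=P\{\text{Binomial}(B,v)<r\},\qquad \int_0^1f_{B,r}(v)\,dv=\frac r{B+1}.
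\end{equation}

A \emph{weighted sign test} computes \eqref{eq:p} from the vector $(w_i\sgn Y_i)_{i\le q}$ instead of $Y$, where the weights $w_i\ge0$ are functions of $|Y|$. The sign test, Wilcoxon's signed-rank test and Fisher's test are all of this form.

\section{Results}

\subsection{Unbiasedness on Average over Levels}

\begin{assumption}\label{ass:sym}
$Y=\mu+e$, where $ge$ has the same distribution as $e$ for every $g\in\G$.
\end{assumption}

Independent symmetric errors satisfy this assumption. They need not be identically distributed, continuous or unimodal, and they need not have moments. When $\mu=0$, both $p^+$ and $p$ are uniform \citep{hoeffding1952}, so a rule $f$ has size $\int_0^1f$. Our main result describes what happens away from the null.

\begin{proposition}\label{prop:main}
Let Assumption \ref{ass:sym} hold, and let $f:[0,1]\to\mathbb R$ be continuous, convex and nonincreasing. If $0\le\mu\le\mu'$ or $0\ge\mu\ge\mu'$, then
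\[
\int_0^1f(v)\,dv\;\le\;E_\mu[f(p)]\;\le\;E_{\mu'}[f(p)].
\]
\end{proposition}

Taking $f(v)=(\alpha-v)_+$ gives \eqref{eq:main}, since $E(\alpha-p)_+=\int_0^\alpha\pi(v)\,dv$. Thus a shortfall of power at some levels is always covered by a surplus at smaller levels. Taking $f(v)=(1-v)^B$ and $f(v)=(1-v/2\alpha)_+$ gives the following.

\begin{corollary}\label{cor:tests}
Under Assumption \ref{ass:sym}, the tests below are unbiased against shifts of one sign. On those alternatives their power is nondecreasing in each $|\mu_i|$.
\begin{itemize}
\item[(a)] The Monte Carlo test with $r=1$, which has size $1/(B+1)$.
\item[(b)] For $0<\alpha\le1/2$, the sign-change test run at a level drawn uniformly from $[0,2\alpha]$, which has size $\alpha$.
\end{itemize}
\end{corollary}

The idea of the proof is as follows. Condition on $|e|$. Say that one sign pattern of the errors lies below another if changing the data from the first pattern to the second increases $S$. Under the null, and apart from ties, this is a total order. A positive shift subtracts a weighted Hamming distance from each comparison. By the triangle inequality the relation remains a partial order, and it loses pairs as the shift grows. Each lost pair helps one tail of the test and hurts the other. Transitivity ensures that the gain occurs at a rank at least as extreme as the loss, and convexity then signs the total.

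Because the shifts may differ across observations, the result carries over to other statistics.

\begin{corollary}\label{cor:weighted}
Let the $e_i$ be independent with symmetric unimodal densities, and let $\mu\ge0$ or $\mu\le0$. Then the $p$-value of every weighted sign test satisfies $E_\mu[f(p)]\ge\int_0^1f$ for all $f$ as in Proposition \ref{prop:main}.
\end{corollary}

\begin{remark}\label{rem:exp}
Proposition \ref{prop:main} also holds in randomized experiments, with no symmetry assumption on the outcomes. Let the assignment $\epsilon$ be uniform on a set $\mathbf Z\subseteq\G$ with $\mathbf Z=-\mathbf Z$. Write the outcome of unit $i$ as $O_i=a_i+\mu_i\epsilon_i$, so that its treatment effect is $2\mu_i$. The test compares $\sum_i\epsilon_iO_i$ with $\sum_i\epsilon'_iO_i$ for $\epsilon'\in\mathbf Z$. The difference of these two sums is given by \eqref{eq:D} in the appendix, and the proof applies with $\mathbf Z$ in place of $\G$. This covers matched pairs, balanced strata, and the permutation test for a difference in means with equal group sizes.
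\end{remark}

\subsection{Bias at a Fixed Level}

We next determine the levels at which averaging is unnecessary.

\begin{proposition}\label{prop:bias}
Let $\alpha=K/2^{q-1}$ for an integer $1\le K<2^{q-1}$. Consider independent errors with symmetric densities, and shifts of one sign.
\begin{itemize}
\item[(a)] Always $\pi(\alpha)\ge\alpha/2$. If $K\le2$, then always $\pi(\alpha)\ge\alpha$.
\item[(b)] If $K\ge3$, there are errors and a common shift for which $\pi(\alpha)<\alpha$.
\item[(c)] If $2^{-k}<\alpha<2^{1-k}$ for an integer $k$, there are normal errors with unequal variances and a common shift for which $\pi(\alpha)$ is arbitrarily close to $2^{-k}$.
\item[(d)] If $K\equiv3\pmod4$, the errors in (b) can be taken i.i.d.\ from a scale mixture of two normal distributions.
\end{itemize}
\end{proposition}

By (c), the non-randomized 5\% test can have power arbitrarily close to $1/32$ for every $q\ge7$. Taking $K=2^{q-k}-1$ with $q$ large shows that the factor $1/2$ in (a) cannot be improved.

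The example behind (c) has $k$ noisy observations and $q-k$ very precise ones. The precise observations all reveal the sign of a small shift, but they are too small to do more than break ties. When the noisy observations all have the sign of the shift, the test now always rejects, although it would have done so more than half the time under the null. When they all have the opposite sign, it now never rejects. The loss exceeds the gain.

Smoothing the cutoff is not enough to remove the bias.

\begin{proposition}\label{prop:convex}
Let $f$ be a rule that is strictly concave on some nonempty open interval. Then there are a sample size $q$, independent errors with symmetric densities, and a common shift for which $E_\mu[f(p)]<\int_0^1f$.
\end{proposition}

Together with Proposition \ref{prop:main}, this shows that a twice continuously differentiable rule is unbiased for all $q$ and all errors satisfying Assumption \ref{ass:sym} if and only if it is convex. Now $f_{B,r}'(v)$ is a negative multiple of $v^{r-1}(1-v)^{B-r}$, so $f_{B,r}$ is strictly concave near zero when $r\ge2$. Hence the Monte Carlo test is unbiased in this sense if and only if $r=1$. At size 5\%, this singles out $B=19$.

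\begin{remark}
For every rule, the rejection probability given $Y=y$ is locally constant outside a finite union of hyperplanes. Suppose that a vector of cluster-level statistics converges in law to a normal vector with mean $\mu$ and nonsingular diagonal covariance. Then rejection probabilities converge to those of the limit. Corollary \ref{cor:tests} and Proposition \ref{prop:bias}(c) therefore describe the local asymptotic power of the approximate randomization test of \citet{crs2017} for a scalar parameter.
\end{remark}

\subsection{The Cost of Unbiasedness}

The tests in Corollary \ref{cor:tests} give up some power in regular problems. Take i.i.d.\ normal errors, large $q$, size 5\%, and a shift of $2.8$ standard errors. The $t$-test has power $0.80$. Numerical integration gives about $0.76$ for the test with a random level and $0.72$ for the test with 19 draws, against $0.61$ for the sign test. The remaining gap can be made arbitrarily small. Let $\xi$ be standard normal, and define $z_\alpha$ by $P(|\xi|>z_\alpha)=\alpha$.

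\begin{proposition}\label{prop:eff}
Fix $\alpha\in(0,1)$ and $\varepsilon>0$. There are an integer $J$ and, for each $q\ge J$, a randomized test with the following properties.
\begin{itemize}
\item[(a)] Under Assumption \ref{ass:sym}, it rejects with probability $\alpha$ if $\mu=0$, and with probability at least $\alpha$ if $\mu\ge0$ or $\mu\le0$.
\item[(b)] Let the errors be i.i.d.\ and symmetric with variance $\sigma^2\in(0,\infty)$, and let $\mu=\delta\sigma\iota/\sqrt q$ for any fixed $\delta$. As $q\to\infty$, the lower limit of its power is at least $P(|\xi+\delta|>z_\alpha)-\varepsilon$.
\end{itemize}
\end{proposition}

The test splits the sample into $J$ groups and adds truncated normal scores of their one-sided $p$-values, in the manner of Stouffer's method. Proposition \ref{prop:main} shows that no single group can lower its power. We do not try to optimize $J$.

\subsection{Size Distortion under Positive Dependence}

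Now suppose that the null hypothesis is true but that the observations are wrongly treated as independent.

\begin{assumption}\label{ass:dep}
One of the following holds.
\begin{itemize}
\item[(i)] $Y\sim\text N(0,\Sigma)$, where $\Sigma$ is nonsingular and $(\Sigma^{-1})_{ij}\le0$ for all $i\ne j$.
\item[(ii)] $Y_i=\lambda_iF_{c(i)}+e_i$, where $c(i)$ is the cluster of unit $i$ and $\lambda_i\ge0$. The $F_c$ and $e_i$ are mutually independent, the $F_c$ are symmetric, and the $e_i$ have symmetric unimodal densities.
\end{itemize}
\end{assumption}

Case (i) says that all partial correlations are nonnegative. It includes both correlation models of \citet{cai2021}, as well as normal first-order autoregressions with a positive coefficient. Case (ii) allows any number of clusters, of any sizes.

\begin{proposition}\label{prop:dep}
\begin{itemize}
\item[(a)] Under Assumption \ref{ass:dep}, the $p$-value of every weighted sign test satisfies $E[f(p)]\ge\int_0^1f$ for all $f$ as in Proposition \ref{prop:main}. In particular, \eqref{eq:main} holds.
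\item[(b)] Let $\alpha$ and $k$ be as in Proposition \ref{prop:bias}(c). There are normal vectors satisfying Assumption \ref{ass:dep}, with all correlations positive, for which Fisher's test has $\pi(\alpha)$ arbitrarily close to $2^{-k}<\alpha$.
\end{itemize}
\end{proposition}

Thus, in these models, ignoring the dependence can make the fixed-level test conservative, but it never makes the tests of Corollary \ref{cor:tests} conservative. Part (a) covers many more statistics and correlation structures than the results of \citet{cai2021}. Being a statement about averages, it does not imply his level-by-level results for the sign test, and part (b) shows that no such statement holds at this generality.

\section{Conclusion}

Under sign-symmetric errors and shifts of one sign, Fisher's two-sided test is unbiased, with monotone power, on average over the levels below any threshold. Level by level it is not, apart from its two smallest sizes. The same distinction governs its size under the forms of positive dependence in Assumption \ref{ass:dep}. We leave two questions open. The first is whether the test is unbiased for heteroskedastic normal data when $K\ge4$ is a power of two, since our counterexample at those levels is not normal. The second is whether \eqref{eq:main} holds for every centered normal vector with nonnegative correlations.

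\clearpage
\appendix
\section*{Appendices}
\section{Proofs}

Two elementary facts are used throughout. First, replacing $(Y,U)$ by $(-Y,1-U)$ turns $p^+$ into $1-p^+$ and leaves $p$ unchanged. It is therefore enough to treat $\mu\ge0$. Second, $S(gY)-S(Y)=-2\sum_{i:g_i=-1}Y_i$. Hence, for fixed $U$, $p^+$ is nonincreasing in each $Y_i$.

We also need a lemma on partial orders. For a strict partial order $\prec$ on a set of $N$ points, let $u(x)=\#\{y:x\prec y\}$ and $d(x)=\#\{y:y\prec x\}$. For a function $H$ on $\{0,\dots,N-1\}$, put
\[
\mathcal E_H(\prec)=\sum_x\big[H(u(x))+H(N-1-d(x))\big].
\]

\begin{lemma}\label{lem:poset}
Let $H$ be convex. Let $\prec$ and $\prec'$ be strict partial orders on the same set such that $x\prec'y$ implies $x\prec y$. Then $\mathcal E_H(\prec')\ge\mathcal E_H(\prec)$.
\end{lemma}

\begin{proof}
Call $x\prec y$ a cover if no $z$ satisfies $x\prec z\prec y$. Every pair in $\prec$ is joined by a chain of covers. So if the two orders differ, some cover $x\prec y$ is absent from $\prec'$. Delete this one pair from $\prec$. The result is transitive, because no $z$ lies between $x$ and $y$, and it still contains $\prec'$.

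The deletion lowers $u(x)$ and $d(y)$ by one and changes no other count. Using the counts before the deletion, let $i=u(x)-1$ and $j=N-1-d(y)$. Then $\mathcal E_H$ changes by
\[
[H(j+1)-H(j)]-[H(i+1)-H(i)].
\]
No point is both above $x$ and below $y$, so $u(x)+d(y)\le N$. This says $i\le j$, and the change is nonnegative by convexity. Finitely many such deletions lead to $\prec'$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:main} and Corollary \ref{cor:weighted}}

By Assumption \ref{ass:sym} we may write $e=\epsilon a$, where $a=|e|$ and $\epsilon$ is uniform on $\G$ and independent of $a$. Condition on $a$, and let $R(\epsilon)=\sum_ia_i\epsilon_i$. With $\epsilon'=g\epsilon$,
\begin{equation}\label{eq:D}
S(gY)-S(Y)=D_\mu(\epsilon,\epsilon'):=R(\epsilon')-R(\epsilon)-\sum_i\mu_i|\epsilon_i'-\epsilon_i|.
\end{equation}
For $\mu\ge0$ we have
\begin{equation}\label{eq:Dprop}
D_\mu(\epsilon,\epsilon'')\ge D_\mu(\epsilon,\epsilon')+D_\mu(\epsilon',\epsilon''),\qquad D_\mu(-\epsilon',-\epsilon)=D_\mu(\epsilon,\epsilon'),
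\end{equation}
the first by the triangle inequality.

To represent the tie-breaker, fix an integer $L\ge1$ and work on $\G\times\{1,\dots,L\}$, which has $N=2^qL$ points. Declare $(\epsilon,l)\prec_\mu(\epsilon',l')$ if
\[
D_\mu(\epsilon,\epsilon')>0,\qquad\text{or}\qquad D_\mu(\epsilon,\epsilon')=0\text{ and }l<l'.
\]
This relation is irreflexive because $D_\mu(\epsilon,\epsilon)=0$. To check transitivity, let $(\epsilon,l)\prec_\mu(\epsilon',l')\prec_\mu(\epsilon'',l'')$. By \eqref{eq:Dprop}, $D_\mu(\epsilon,\epsilon'')\ge0$. If it is zero, then both terms of its lower bound vanish, and so $l<l'<l''$. Thus $\prec_\mu$ is a strict partial order. If $\mu'\ge\mu$, then $D_{\mu'}\le D_\mu$, so $\prec_{\mu'}$ is contained in $\prec_\mu$.

Let $h(v)=f(2\min\{v,1-v\})$. This function is continuous and symmetric about $1/2$. It is convex, being a convex nonincreasing function of a concave function. Set $H(j)=h((j+\frac12)/N)$, so that $H$ is convex and $H(N-1-j)=H(j)$. By \eqref{eq:Dprop}, the bijection $(\epsilon,l)\mapsto(-\epsilon,L+1-l)$ reverses $\prec_\mu$, and so it exchanges the counts $u$ and $d$. Writing $u_\mu$ for the count $u$ under $\prec_\mu$, we get $\mathcal E_H(\prec_\mu)=2\sum_xH(u_\mu(x))$. Lemma \ref{lem:poset} now gives
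\begin{equation}\label{eq:finiteL}
\frac1N\sum_xH(u_\mu(x))\le\frac1N\sum_xH(u_{\mu'}(x)).
\end{equation}

By \eqref{eq:D}, with $Y=\mu+\epsilon a$,
\[
\frac{u_\mu(\epsilon,l)}N=P_g\{S(gY)>S(Y)\}+\frac{L-l}L\,P_g\{S(gY)=S(Y)\}.
\]
The average over $l$ is thus a Riemann sum for the expectation over $U$. As $L\to\infty$, the left side of \eqref{eq:finiteL} tends to $E_\mu[h(p^+)\mid a]=E_\mu[f(p)\mid a]$, and likewise for the right side. Averaging over $a$ gives $E_\mu[f(p)]\le E_{\mu'}[f(p)]$. The first inequality of the proposition follows by comparing $0$ with $\mu$, since $p$ is uniform under the null. \qed

\medskip
For Corollary \ref{cor:weighted}, condition on $|Y|$. The signs are then independent, and unimodality gives $t_i:=P(Y_i>0\mid |Y|)\ge1/2$. Generate them as follows. Put each $i$ in a set $A$ independently with probability $2t_i-1$. Give the members of $A$ a positive sign, and give the others independent fair signs. Given $|Y|$ and $A$, the vector $(w_i\sgn Y_i)$ satisfies Assumption \ref{ass:sym} with shifts $w_iI\{i\in A\}\ge0$. Apply Proposition \ref{prop:main} and average. \qed

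\subsection{Proof of Proposition \ref{prop:bias}}

Here $N=2^q$, so that $\alpha=2K/N$. Almost surely there are no ties. If $u=\#\{g:S(gY)>S(Y)\}$, the test rejects exactly when
\begin{equation}\label{eq:reject}
u<K\qquad\text{or}\qquad N-1-u<K,
\end{equation}
and these two events are disjoint.

\subsubsection*{Part (a)}

Monotonicity of $p^+$ gives $\pi(\alpha)\ge P_\mu(p^+\le\alpha/2)\ge\alpha/2$.

For the second claim, condition on $a$ and use the order $\prec_\mu$ with $L=1$. By \eqref{eq:reject} and the order-reversing bijection, the number of rejecting sign patterns is
\[
n_K=\#\{\epsilon:u(\epsilon)<K\}+\#\{\epsilon:N-1-d(\epsilon)<K\}.
\]
We need $n_1\ge2$ and $n_2\ge4$. A pattern is maximal exactly when $\mu_i+\epsilon_ia_i>0$ for all $i$. Each coordinate admits one or two such signs, so the number $m$ of maximal patterns is a power of two. A pattern lying above all others exists exactly when $m=1$. Hence $n_1=\max\{m,2\}$.

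If $m\ge4$, then $n_2\ge n_1\ge4$. Otherwise $n_1=2$. In that case apply Lemma \ref{lem:poset} with $H(j)=(2-j)_+$ to $\prec_\mu$ and a total order containing it. This gives $n_1+n_2=\mathcal E_H(\prec_\mu)\ge6$, so again $n_2\ge4$.

\subsubsection*{Small Shifts}

All of our counterexamples have the form
\begin{equation}\label{eq:small}
Y_i=\delta+\epsilon_ia_i+\delta^2\xi_i,\qquad\delta\downarrow0.
\end{equation}
The $\epsilon_i$ are fair signs, the $\xi_i$ are standard normal, the $a_i$ are real and possibly random, and all are independent. The errors $\epsilon_ia_i+\delta^2\xi_i$ have symmetric densities. With $R(\epsilon)=\sum_ia_i\epsilon_i$,
\[
S(gY)-S(Y)=R(g\epsilon)-R(\epsilon)-2\delta\,\#\{i:g_i=-1\}+O(\delta^2).
\]
So for each outcome and all sufficiently small $\delta$,
\begin{equation}\label{eq:u0}
p^+=\frac{u_0(\epsilon)+U}N,\qquad\text{where }u_0(\epsilon)=\#\{\epsilon':R(\epsilon')>R(\epsilon)\}.
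\end{equation}
By bounded convergence, limiting rejection probabilities can be computed from \eqref{eq:u0}.

Given $a$, suppose that $\#\{R>t\}<K<\#\{R\ge t\}$ for some $t$, where we count patterns in $\G$. Then $u_0(\epsilon)<K$ exactly when $R(\epsilon)\ge t$. Also, $N-1-u_0(\epsilon)<K$ means that $\#\{R\le R(\epsilon)\}\le K$. By the symmetry of $R$, this holds exactly when $R(\epsilon)<-t$. The conditional power therefore tends to
\begin{equation}\label{eq:limit}
\frac{\#\{R\ge t\}+\#\{R>t\}}N.
\end{equation}

\subsubsection*{Parts (b), (c) and (d)}

For (c), note that $1\le k<q$. Let $a_1,\dots,a_k$ be standard normal and let the other $a_i$ be zero. The errors are then normal, with variances $1+\delta^4$ and $\delta^4$. The maximum $t$ of $R$ is attained by $2^{q-k}>K$ patterns, so \eqref{eq:limit} equals $2^{-k}$. This also proves (b) when $K$ is not a power of two.

For the rest of (b), let $K=2^j$ with $2\le j\le q-2$. Let $j-2$ of the $a_i$ equal $0$, four of them equal $1$, and the remaining $q-j-2$ equal $2$. The largest value of $R$ is attained by $K/4$ patterns. The second largest, $t$, is attained by $K$ patterns. So \eqref{eq:limit} equals $(5K/4+K/4)/N=3\alpha/4$.

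For (d), let each $a_i$ be zero with probability $\eta$ and standard normal otherwise. If exactly $n$ of the $a_i$ are zero, then almost surely every value of $R$ is attained by $2^n$ patterns. For $n=0$, $u_0$ is uniform and the limiting power is $\alpha$. For $n=1$, \eqref{eq:limit} is $[(K+1)+(K-1)]/N=\alpha$. For $n=2$ it is $[(K+1)+(K-3)]/N=\alpha-2/N$. The unconditional limit is
\[
\alpha-\frac2N\binom q2\eta^2+O(\eta^3),
\]
which is below $\alpha$ for small $\eta>0$. \qed

\subsection{Proof of Proposition \ref{prop:convex}}

We use \eqref{eq:small} with a nonrandom $a$. Let $N=2^q$, $h(v)=f(2\min\{v,1-v\})$, and $H(j)=E[h((j+U)/N)]$. Then $H(N-1-j)=H(j)$ and $N^{-1}\sum_{j=0}^{N-1}H(j)=\int_0^1f$. By \eqref{eq:u0}, the limiting power is $N^{-1}\sum_\epsilon H(u_0(\epsilon))$.

List the patterns in decreasing order of $R$, in positions $0,\dots,N-1$. A class of $c$ tied patterns in positions $j,\dots,j+c-1$ contributes $cH(j)$ to the sum. The class of their negatives contributes $cH(N-j-c)=cH(j+c-1)$. Hence the limiting power minus the size equals
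\begin{equation}\label{eq:trap}
\frac1N\sum_{\text{classes}}\Big\{\frac c2\big[H(j)+H(j+c-1)\big]-\sum_{i=j}^{j+c-1}H(i)\Big\}.
\end{equation}
The term in braces is zero for $c\le2$. For $c=3$ it is $\frac12[H(j)-2H(j+1)+H(j+2)]$. We choose $a$ so that the only classes with $c>2$ are one triple and its negative.

Let $q=3n$, and split the coordinates into three blocks of size $n$. Let $W$ be the subspace of vectors whose three block sums are equal. Its orthogonal complement consists of the vectors that are constant on each block, with the three constants summing to zero. For $a\in W$ outside finitely many proper subspaces of $W$, we have $R(\epsilon)=R(\epsilon')$ if and only if $\epsilon-\epsilon'\in W^\perp$. For distinct patterns, this means that the block values of $\epsilon-\epsilon'$ are $2,-2,0$ in some order. In other words, $\epsilon$ is identically $1$ on one block and identically $-1$ on another, and $\epsilon'$ exchanges these two blocks' signs.

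A pattern that is nonconstant on some block therefore has at most one partner. The eight patterns that are constant on every block form the singletons $\pm\iota$ and two triples. On the triples, $R$ equals $s$ and $-s$, where $s$ is the common block sum of $a$.

It remains to position the triples. Choose $z>0$ so that $v_0=2(1-\Phi(z))$ lies in the open interval on which $f$ is strictly concave. For each $n$, take a vector in $W\cap\{-1,1\}^q$ with block sum $s_n$, where $s_n/\sqrt q\to z$. Let $a\in W$ be within $\ell_1$-distance one of it and outside the exceptional subspaces. By the central limit theorem, the first position $j$ of the upper triple satisfies $j/N\to v_0/2$. Near $v_0/2$, the function $h(v)=f(2v)$ is strictly concave. So for large $n$ the upper triple makes a strictly negative contribution to \eqref{eq:trap}, and the lower triple makes the same contribution. Fix such an $n$ and take $\delta$ small. \qed

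\subsection{Proof of Proposition \ref{prop:eff}}

\subsubsection*{The Test}

Fix $b>0$, and let $\chi:[0,1]\to[-b,b]$ be the quantile function of $\xi$ conditioned on $|\xi|\le b$. It is continuous, increasing, odd about $1/2$, and convex on $[1/2,1]$. Split the sample into $J$ groups whose sizes differ by at most one. Compute $p_j^+$ within group $j$, using independent tie-breakers, and put $Z_j=\chi(1-p_j^+)/\sqrt J$. With $\xi$ independent of everything else, reject when
\[
\Big|\sum_jZ_j+\xi/b\Big|>c_J.
\]
Under the null the $p_j^+$ are independent and uniform, and we choose $c_J$ to give size $\alpha$. By conditioning on $|e|$, we may assume in part (a) that the errors are independent. All estimates below are uniform over $q\ge J$, independent symmetric errors, and $\mu\ge0$.

Let $Z_j^0$ be computed like $Z_j$, from the same errors and tie-breakers, but with $\mu=0$. Monotonicity of $p^+$ gives $\Delta_j:=Z_j-Z_j^0\in[0,2b/\sqrt J]$. For $A\subseteq[J]=\{1,\dots,J\}$, define
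\begin{gather*}
\theta=\sum_jE\Delta_j,\qquad T_A=\sum_jZ_j^0+\sum_{j\in A}\Delta_j,\\
\psi_J(x)=P(|x+\xi/b|>c_J),\qquad Q(A)=E\psi_J(T_A).
\end{gather*}
Then $Q(\emptyset)=\alpha$, and $Q([J])$ is the power. The first three derivatives of $\psi_J$ are bounded by a constant $C$ that depends only on $b$.

Let $\tau^2=E\chi(U)^2+b^{-2}$ and $\Psi(x)=P(|\xi+x/\tau|>z_\alpha)$. As $J\to\infty$, the central limit theorem for $T_\emptyset$ gives $c_J\to\tau z_\alpha$ and
\begin{equation}\label{eq:clt}
\sup_x|E\psi_J(x+T_\emptyset)-\Psi(x)|\to0,\qquad E\psi_J''(T_\emptyset)\to\Psi''(0)>0.
\end{equation}
We claim that, uniformly,
\begin{equation}\label{eq:unif}
Q([J])-\Psi(\theta)\to0.
\end{equation}
Indeed, $\operatorname{Var}(\sum_j\Delta_j)\le2b\theta/\sqrt J$. If $\theta\le J^{1/4}$, then $E|\sum_j\Delta_j-\theta|\le\sqrt{2b}\,J^{-1/8}$, and the claim follows from \eqref{eq:clt} and $|\psi_J'|\le C$. If $\theta>J^{1/4}$, Chebyshev's inequality gives $\sum_j\Delta_j\ge\theta/2$ with probability at least $1-8bJ^{-3/4}$. In that case both $Q([J])$ and $\Psi(\theta)$ tend to one.

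\subsubsection*{Part (a)}

Put $\theta_0=\Psi''(0)/(2C)$. For $\theta\ge\theta_0$ we have $\Psi(\theta)\ge\Psi(\theta_0)>\alpha$. By \eqref{eq:unif}, the power then exceeds $\alpha$ once $J$ is large.

Now let $\theta<\theta_0$. Let $T'$ be obtained from some $T_A$ by removing one or two of the terms $Z_j^0$ with $j\notin A$. For $|x|\le2b/\sqrt J$ we have $E|x+T'-T_\emptyset|\le\theta+4b/\sqrt J$. Therefore, once $J$ is large,
\[
E\psi_J''(x+T')\ge E\psi_J''(T_\emptyset)-C(\theta_0+4b/\sqrt J)>0.
\]
So every function $\Lambda(x)=E\psi_J(x+T')$ of this form is convex on $|x|\le2b/\sqrt J$. Replacing the groups one at a time, as in Lindeberg's method, and telescoping twice gives
\begin{align*}
Q([J])-\alpha={}&\sum_j\big[Q(\{j\})-Q(\emptyset)\big]\\
&+\sum_{i<j}\big[Q([i]\cup\{j\})-Q([i])-Q([i-1]\cup\{j\})+Q([i-1])\big].
\end{align*}

A term of the first sum equals $E\Lambda(Z_j)-E\Lambda(Z_j^0)$ with $T'=T_\emptyset-Z_j^0$. This $\Lambda$ is even as well as convex. Hence $\Lambda(Z_j)=f(p_j)$, where $p_j$ is the two-sided $p$-value of group $j$ and
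\[
f(v)=\Lambda\big(\chi(1-v/2)/\sqrt J\big)
\]
is continuous, convex and nonincreasing. The term is nonnegative by Proposition \ref{prop:main}.

With $T'=T_{[i-1]}-Z_i^0-Z_j^0$ and $X=Z_i^0+Z_j^0$, a term of the second sum equals
\[
E\big[\Lambda(X+\Delta_i+\Delta_j)-\Lambda(X+\Delta_i)-\Lambda(X+\Delta_j)+\Lambda(X)\big].
\]
All four arguments lie in the interval on which $\Lambda$ is convex, and $\Delta_i,\Delta_j\ge0$. So this term is nonnegative too. This proves (a) for every $b$ and all sufficiently large $J$.

\subsubsection*{Part (b)}

Fix $J$ and $\delta\ge0$, and let $q\to\infty$. Within a group of size $n$, we have $n^{-1}\sum_iY_i^2\to\sigma^2$ and $n^{-1/2}\max_i|Y_i|\to0$ in probability. By Lindeberg's theorem, the sign-change distribution of $S/(\sigma\sqrt n)$ converges in probability to $\text N(0,1)$. The observed value converges in law to $\text N(\delta/\sqrt J,1)$. Thus $1-p_j^+$ converges in law to $\Phi(\xi+\delta/\sqrt J)$, and
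\[
\theta\to\theta_J(\delta):=\sqrt J\,E\chi\big(\Phi(\xi+\delta/\sqrt J)\big).
\]
Differentiating the normal density shows that $\theta_J(\delta)\to\gamma\delta$ as $J\to\infty$, where $\gamma=E[\xi\chi(\Phi(\xi))]>0$. The functions $\Psi(\theta_J(\delta))$ are nondecreasing in $\delta\ge0$ and bounded by one. Their limit $\Psi(\gamma\delta)$ is continuous and tends to one, so the convergence is uniform in $\delta$.

Finally, as $b\to\infty$, $\chi(\Phi(x))\to x$ with $|\chi(\Phi(x))|\le|x|$. Hence $\gamma\to1$ and $\tau\to1$, and $\Psi(\gamma\delta)\to P(|\xi+\delta|>z_\alpha)$ uniformly in $\delta$. Choose $b$ large and then $J$ large, and apply \eqref{eq:unif}. \qed

\subsection{Proof of Proposition \ref{prop:dep}}

We use the inequality of \citet{harris1960}: two nondecreasing functions of independent fair signs have nonnegative covariance. It yields the following comparison, which is in the spirit of Kahane's contraction principle.

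\begin{lemma}\label{lem:contract}
Let $0\le b\le a$ in $\mathbb R^n$. Let $\eta,\eta'$ be uniform on $\{-1,1\}^n$, let $V,V'$ have a common density, and let all four be independent. Put $X_c=c\cdot\eta+V$ and $X_c'=c\cdot\eta'+V'$. Then for all $t$,
\[
P(t<X_b'<X_a)\ge\tfrac12P(X_b>t)^2.
\]
\end{lemma}

\begin{proof}
Let $\Omega=\{X_b>t,\ X_b'>t\}$ and $\Gamma=I\{X_a>X_b'\}+I\{X_a'>X_b\}-1$. The two copies are exchangeable, so
\[
2P(t<X_b'<X_a)\ge P(\Omega)+E[I_\Omega\Gamma].
\]
Condition on $V$, $V'$, the set $A=\{i:\eta_i=\eta_i'\}$, and the signs $\eta_i$ for $i\notin A$. The remaining signs $\zeta=(\eta_i)_{i\in A}$ are independent and fair. We have $X_a-X_b'=M+x$ and $X_a'-X_b=M-x$, where
\[
M=\sum_{i\in A}(a_i-b_i)\zeta_i,\qquad x=\sum_{i\notin A}(a_i+b_i)\eta_i+V-V'.
\]
Ties have probability zero, so $\Gamma=\frac12[\sgn(M+x)+\sgn(M-x)]$. This is an odd, nondecreasing function of $\zeta$, and in particular it has conditional mean zero. The indicator $I_\Omega$ is also nondecreasing in $\zeta$. Harris's inequality gives $E[I_\Omega\Gamma]\ge0$. Since $P(\Omega)=P(X_b>t)^2$, the lemma follows.
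\end{proof}

\subsubsection*{Reduction to Blocks of Equal Signs}

For a partition of $\{1,\dots,q\}$, consider the law under which the signs are constant on each block and are independent and fair across blocks. We first show that, given $|Y|=y$, the law of $s=\sgn Y$ is a mixture of such laws. It suffices to write its mass function as a nonnegative combination of products of indicators $I\{s_i=s_j\}$.

In case (i), the mass function is proportional to
\[
\prod_{i<j}\exp(\kappa_{ij}s_is_j)\;\propto\;\prod_{i<j}\big[1+(\exp(2\kappa_{ij})-1)I\{s_i=s_j\}\big],
\]
where $\kappa_{ij}=-(\Sigma^{-1})_{ij}y_iy_j\ge0$. Expanding the product gives the claim. This is the expansion of \citet{fk1972}; see \citet{lw2016} for its use with the signs of a normal vector.

In case (ii), let $\nu_i$ be the density of $e_i$. Condition on the $|F_c|$, and put $m_i=\lambda_i|F_{c(i)}|$. The density of $Y$ at $sy$ is the product over clusters $c$ of
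\[
\frac12\sum_{\eta=\pm1}\ \prod_{i:c(i)=c}\Big[\nu_i(y_i+m_i)+\big(\nu_i(y_i-m_i)-\nu_i(y_i+m_i)\big)I\{s_i=\eta\}\Big].
\]
All coefficients are nonnegative by unimodality. For a nonempty set $A$, the sum $\sum_\eta\prod_{i\in A}I\{s_i=\eta\}$ is the indicator that the signs in $A$ agree. Expanding the products and averaging over the $|F_c|$ gives the claim.

\subsubsection*{Part (a)}

Condition on $|Y|$ and on the partition, whose blocks we call $C_1,\dots,C_n$. The observed statistic is $a\cdot\eta$, where $a_j=\sum_{i\in C_j}w_i$ and $\eta$ is uniform on $\{-1,1\}^n$. The reference distribution is that of $\sum_ig_iw_i$. It can be written as the law of $b\cdot\eta'$, where
\[
b_j=\Big|\sum_{i\in C_j}g_iw_i\Big|\in[0,a_j]
\]
and $\eta'$ is uniform and independent of the random vector $b$.

Let $V,V'$ be uniform on an interval that is centered at zero and shorter than every gap between distinct values of $\sum_ig_iw_i$. The observed statistic is one of these values. Adding $V$ and $V'$ therefore does nothing but break ties uniformly, and we may take $p^+=P(X_b'>X_a\mid X_a)$ in the notation of Lemma \ref{lem:contract}.

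Fix $\alpha\in(0,1]$, and choose $t$ with $P(X_b'>t)=\alpha/2$. Applying the lemma given $b$, and then Jensen's inequality,
\[
E(\alpha/2-p^+)_+=P(t<X_b'<X_a)\ge\tfrac12E\big[P(X_b>t\mid b)^2\big]\ge\frac{\alpha^2}8.
\]
The law of $p^+$ is symmetric about $1/2$. Hence
\[
E(\alpha-p)_+=4E(\alpha/2-p^+)_+\ge\alpha^2/2,
\]
which is the claim for $f(v)=(\alpha-v)_+$. Every continuous, convex, nonincreasing $f$ on $[0,1]$ is a uniform limit of constants plus nonnegative combinations of these functions. This proves (a).

\subsubsection*{Part (b)}

Take the normal errors used for Proposition \ref{prop:bias}(c). In \eqref{eq:small}, replace the shift $\delta$ by $\delta F$, where $F$ is standard normal and independent of the errors. Then $Y$ is centered normal, satisfies Assumption \ref{ass:dep}(ii) with one cluster, and has positive correlations. Given $F>0$, formula \eqref{eq:u0} still holds for small $\delta$, so the conditional rejection probability tends to $2^{-k}$. The case $F<0$ is symmetric. Bounded convergence completes the proof. \qed

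\end{document}
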